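\documentclass[10pt,reqno]{amsart}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\newcommand{\mbr}{{\mathbb R}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\ce}{{\mathcal E}}
\newcommand{\ck}{{\mathcal K}}
\newcommand{\cg}{{\mathcal G}}
\newcommand{\ovs}{\overline{\sigma}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\norm}[1]{\lVert#1\rVert}

\begin{document}
\title[Slice Means in Infinitely Many Variables]{Spherical Slice Means for Functions of Infinitely Many Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study when the spherical slice means of the finite-dimensional approximations to a function on $\mbr^\infty$ converge to its Gaussian mean, for almost every translate of a subspace of $l^2$ of codimension $m$. We assume that the subspace projects onto every initial block of coordinates, and that the dimension of the sphere grows fast enough relative to the number of variables. Then integrability is never sufficient. The critical exponent in the scale $L(\log L)^\beta$ lies between $m/(m+2)$ and $1-2^{-m}$, and both values occur. When the normal vectors are power sequences, the exact Orlicz class is $L(\log L)^{m/(m+1)}$.
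\end{abstract}

\maketitle

\section{Introduction}

Peterson and Sengupta \cite{PS1,PS2} proved that the mean of a function of $k$ variables over an affine slice of $S^{N-1}(\sqrt N)$ tends to a Gaussian mean as $N\to\infty$, provided that the Gaussian is nondegenerate in these variables and the function is in $L^p$ for some $p>1$. The limiting measure lives on $\mbr^\infty$, and the Gaussian Radon transform that it defines acts on functions of infinitely many variables. We ask how much integrability such a function needs if its transform is to be recovered from spherical means by letting $k$ grow with $N$. Under the conditions (\ref{E:nondeg}) and (\ref{E:adm}) below, the threshold is a fractional power of the logarithm, which depends on the codimension and on the decay of the normal vectors. For example, for the hyperplanes $\sum_j x_j/j=w$ and $N=2k$, the exact Orlicz class for convergence at almost every $w$ is $L\sqrt{\log L}$.

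\subsection{Notation, Definitions, and Background}

Let $m\ge1$ and let $Q:l^2\to\mbr^m$ be a continuous linear surjection, with columns $q_1,q_2,\ldots\in\mbr^m$. Replacing $Q$ by $(QQ^*)^{-1/2}Q$ only relabels its level sets, so we take $QQ^*=I$. We call the integers $k\ge0$ \emph{times} and put
$$T_k=\sum_{j>k}q_jq_j^*,\qquad \ce_k=\{T_k^{1/2}v:|v|\le1\}.$$
The matrices $T_k$ decrease from $T_0=I$ to $T_\infty=0$, and the ellipsoids $\ce_k$ are nested. Throughout the paper we assume that
\begin{equation}\label{E:nondeg}
T_k\text{ is invertible for every }k<\infty .
\end{equation}
This is the hypothesis of \cite{PS2} that $x\mapsto x_{(k)}=(x_1,\ldots,x_k)$ maps $\ker Q$ onto $\mbr^k$, imposed for all $k$. Indeed, both conditions say that $q_1,\ldots,q_k$ lie in the span of the later columns.

Write $\norm h_{(k,l]}^2=\sum_{k<j\le l}h_j^2$. For $k<l\le\infty$ and $v$ in the range of $T_k-T_l$,
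\begin{equation}\label{E:cost}
\min\Bigl\{\norm h^2_{(k,l]}:\sum_{k<j\le l}h_jq_j=v\Bigr\}=\la(T_k-T_l)^{-1}v,v\ra .
\end{equation}
In particular $\sum_{k<j\le l}h_jq_j\in\norm h_{(k,l]}\,\ce_k$ for every $h\in l^2$.

Let $\gamma$ be the standard Gaussian product measure on $\mbr^\infty$, with expectation $\E$, and let
$$X_k(x)=\sum_{j\le k}x_jq_j,\qquad Y_k(x)=\sum_{j>k}x_jq_j,\qquad X=X_k+Y_k .$$
Let $p_T$ be the centered Gaussian density with covariance $T$. If $T_k\le I/2$, the pair $(X,(x_j)_{j>k})$ has density
\begin{equation}\label{E:joint}
p_{I-T_k}(y-Y_k(x))\le1
\end{equation}
with respect to $dy\otimes\gamma$. For a finite set $\ck$ of times, let $\Pi_\ck$ be the orthogonal projection of $l^2$ onto the span of the vectors that represent the components of $Y_k$, $k\in\ck$. It extends to $\gamma$-almost every $x$, and $\norm{\Pi_\ck x}^2$ is chi-square with at most $m\,\#\ck$ degrees of freedom. Thus
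\begin{equation}\label{E:proj}
Y_k(\Pi_\ck x)=Y_k(x)\quad(k\in\ck),\qquad \E\, e^{\norm{\Pi_\ck x}^2/4}\le2^{m\#\ck/2}.
\end{equation}

The conditional law $\mu_w$ of $\gamma$ given $X=w$ is the Gaussian measure that \cite{PS1} attaches to $Q^{-1}(w)$. Its mean is $Q^*w$, and its covariance is the projection onto $\ker Q$. For a Borel function $f\in L^1(\gamma)$, the \emph{Gaussian Radon transform} $Gf(w)=\int f\,d\mu_w$ is defined for almost every $w$. Let $f_k=\E[f\mid x_1,\ldots,x_k]$. We study the slice means
$$R_{k,N}f(w)=\int_{S^{N-1}(\sqrt N)\cap Q^{-1}(w)}f_k(x_1,\ldots,x_k)\,d\ovs(x),$$
where $\mbr^N$ is identified with $\mbr^N\oplus\{0\}\subset l^2$ and $\ovs$ is normalized surface measure. A sequence $(N_k)$ is \emph{admissible} if there is $\delta<1$ such that, for all large $k$, $N=N_k$ satisfies
\begin{equation}\label{E:adm}
k\le\delta N\qquad\text{and}\qquad T_N\le\delta T_k .
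\end{equation}
Every sequence that grows fast enough is admissible. We say that $Q$ is
\begin{itemize}
\item \emph{balanced} if there is $\epsilon\in(0,1)$ such that for all $k<l$ either $T_l\le T_k/4$ or $T_l\ge\epsilon T_k$;
\item \emph{slowly decaying} if $\la T_k^{-1}q_k,q_k\ra\to0$;
\item \emph{rapidly decaying} if there is $r$ such that $T_{k+r}\le T_k/4$ for all $k$.
\end{itemize}
When $m=1$, every $Q$ is balanced. None of these notions is affected by a linear change of coordinates in $\mbr^m$. We write $|B|$ for the Lebesgue measure of a set $B$, and $C,c$ for positive constants that may change from line to line.

The geometry of the sphere enters through the following consequence of the disintegration formula of \cite{PS1}.

\begin{lemma}\label{L:kernel}
Fix $\delta<1$ and $R>0$. For all large $k$, all $N$ satisfying (\ref{E:adm}) and all $|w|\le R$, we have $R_{k,N}f(w)=\E[fJ]$, where $J$ does not depend on $f$ and
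\begin{align}
&0\le J\le C\,p_{T_k}(w-X_k),\label{E:upper}\\
&J\ge c/|\ce_k|\quad\text{if }X_k\in w+R\,\ce_k\text{ and }\bigl||x_{(k)}|^2-k\bigr|\le R\sqrt k.\label{E:lower}
\end{align}
The constants depend only on $m,\delta,R$.
\end{lemma}

\begin{proof}
Put $U=T_k-T_N$, so that $(1-\delta)T_k\le U\le T_k$. By (\ref{E:cost}), the least squared norm of a point of $A_N=Q^{-1}(w)\cap\mbr^N$ is $\varrho_0=\la(I-T_N)^{-1}w,w\ra$. If $x_{(k)}$ is prescribed, it is
$$\varrho=|x_{(k)}|^2+\la U^{-1}(w-X_k),w-X_k\ra .$$
By \cite[Theorem 3.3 and \S3.5]{PS1}, the law of $x_{(k)}$ under $\ovs$ has Lebesgue density proportional to $(N-\varrho)_+^{(N-k-m-2)/2}$. Let $\chi_d$ be the chi-square density with $d$ degrees of freedom, and put
$$J=\frac{p_U(w-X_k)}{p_{I-T_N}(w)}\cdot\frac{\chi_{N-k-m}(N-\varrho)}{\chi_{N-m}(N-\varrho_0)} .$$
Then $Je^{-|x_{(k)}|^2/2}$ is proportional to the same function. Also $\E J=1$. To see this, consider the standard Gaussian measure on $A_N$. The first factor of $J$ is the density of $x_{(k)}$ relative to $\gamma$. The numerator and denominator of the second factor are the densities of $|x|^2$ at $N$, with and without conditioning on $x_{(k)}$. Hence $R_{k,N}f(w)=\E[f_kJ]=\E[fJ]$.

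By Stirling's formula $\chi_d\le Cd^{-1/2}$, and $\chi_d(d+u\sqrt d)\ge cd^{-1/2}$ for bounded $u$ and large $d$. Since $N-k-m$ is comparable to $N$, both estimates follow.
\end{proof}

\subsection{Related literature}

The Gaussian Radon transform on Banach spaces was developed by Holmes and Sengupta \cite{HS}. It was obtained as a limit of slice means by Sengupta \cite{Sen} for hyperplanes, and by Peterson and Sengupta in finite codimension, first for bounded functions \cite{PS1} and then for $L^p$ functions \cite{PS2}. Alam treated $L^p$ functions on full spheres \cite{Al1}, and removed the nondegeneracy hypothesis for bounded continuous functions \cite{Al2}. In these limit formulas the number of variables is fixed. For full spheres and a growing number of variables, density comparisons like (\ref{E:upper}) are found in Diaconis and Freedman \cite{DF} and in D\"umbgen, Samworth and Wellner \cite{DSW}.

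Martingale theory gives a benchmark. If $f\in L\log L$, then $\sup_k|f_k|$ is integrable, and so $Gf_k\to Gf$ almost everywhere by conditional dominated convergence \cite{Doob}. Blackwell and Dubins \cite{BD} showed that integrability of the supremum cannot be dispensed with when arbitrary conditioning is allowed. For the conditioning on $X$ considered here, we find that a smaller power of the logarithm is enough, but that some power is always needed.

We derive our maximal inequality from an exponential overlap estimate for a selected subfamily, which is the method of C\'ordoba and Fefferman \cite{CF}. The main new step is a bound, in terms of the energy of a path, on the number of disjoint ellipsoids that it can visit at prescribed times. One count in its proof was suggested by the linear size of well-separated pair decompositions \cite{CK}.

\section{Limiting Results}

This section states the results and reduces the convergence theorem to a deterministic lemma.

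\subsection{Previous Results}

We use the following case of \cite[Theorem 2.1]{PS1}. It is extended in \cite{PS2} to $\phi\in L^p(\mu_w)$, $p>1$.

\begin{theorem}[Peterson and Sengupta]\label{T:PS}
Assume (\ref{E:nondeg}). If $\phi$ is a bounded Borel function of finitely many coordinates, then for every $w$ its mean over $S^{N-1}(\sqrt N)\cap Q^{-1}(w)$ tends to $G\phi(w)$ as $N\to\infty$.
\end{theorem}

\subsection{The Main Results}

Put $\Phi(t)=t\log^\beta(e+t)$. The class $L(\log L)^\beta$ consists of the Borel functions $f$ on $\mbr^\infty$ with $\E\,\Phi(|f|)<\infty$.

\begin{theorem}\label{T:conv}
Assume (\ref{E:nondeg}), let $\beta<1$, and suppose that one of the following holds:
\begin{enumerate}
\item[(a)] $\beta>1-2^{-m}$;
\item[(b)] $Q$ is balanced and $\beta=m/(m+1)$;
\item[(c)] $Q$ is rapidly decaying and $\beta>m/(m+2)$.
\end{enumerate}
If $f\in L(\log L)^\beta$, then for almost every $w\in\mbr^m$,
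\begin{equation}\label{E:limit}
\lim_{k\to\infty}R_{k,N_k}f(w)=\int_{\mbr^\infty}f\,d\mu_w\qquad\text{for every admissible }(N_k).
\end{equation}
\end{theorem}

None of the three exponents can be lowered.

\begin{theorem}\label{T:div}
Assume (\ref{E:nondeg}) and one of the following:
\begin{enumerate}
\item[(a)] $\beta=1-2^{-m}$ and $Q$ is the map constructed in Section \ref{ss:odo};
\item[(b)] $\beta=m/(m+1)$ and $Q$ is balanced and slowly decaying;
\item[(c)] $\beta=m/(m+2)$, with no further condition on $Q$.
\end{enumerate}
Let $\Psi:[0,\infty)\to[0,\infty)$ be nondecreasing, with $\Psi(t)=o(t\log^\beta t)$ as $t\to\infty$. Then there is $f\ge0$ in $L^1(\gamma)$ with $\E\,\Psi(f)<\infty$ such that, for almost every $w$,
$$\limsup_{k\to\infty}R_{k,N_k}f(w)=\infty\qquad\text{for every admissible }(N_k).$$
\end{theorem}

Let $\beta(Q)$ be the infimum of the $\beta\ge0$ for which (\ref{E:limit}) holds almost everywhere for each $f\in L(\log L)^\beta$. The two theorems give
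$$\frac m{m+2}\le\beta(Q)\le1-\frac1{2^m}.$$
The upper value is attained by the map of Section \ref{ss:odo}. The lower value is attained by every rapidly decaying $Q$, for instance when $q_j$ has length $2^{-j}$ and runs cyclically through the coordinate axes. The theorems do not decide whether the critical class itself suffices in case (c), or in case (a) when $m\ge2$. For balanced, slowly decaying $Q$ they give the exact class, as in the following example.

\begin{corollary}
Let the rows of $Q$, before normalization, be $(j^{-\alpha_a})_{j\ge1}$, where $\alpha_1,\ldots,\alpha_m>1/2$ are distinct. Then $R_{k,2k}f\to Gf$ almost everywhere for all $f\in L(\log L)^{m/(m+1)}$. This fails for every Orlicz class defined by a function $\Psi(t)=o(t\log^{m/(m+1)}t)$.
\end{corollary}

\begin{proof}
Let $D_k={\rm diag}((k+1)^{1/2-\alpha_a})$. The matrices $D_k^{-1}T_kD_k^{-1}$ and $D_k^{-1}(T_k-T_{2k})D_k^{-1}$ converge to the Gram matrices of the functions $t^{-\alpha_a}$ on $[1,\infty)$ and on $[1,2]$. These are positive definite. So $N_k=2k$ is admissible, and $cD_k^2\le T_k\le CD_k^2$ for all $k$. The latter implies that $Q$ satisfies (\ref{E:nondeg}), that it is balanced, and that $\la T_k^{-1}q_k,q_k\ra=O(1/k)$.
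\end{proof}

Fix $k_*$ with $T_{k_*}\le I/2$. A \emph{packing} is a finite family of pairwise disjoint ellipsoids $B_i=w_i+\ce_{k_i}$, each with an assigned time $k_i\ge k_*$. Its volume is $V=\sum_i|B_i|$. A \emph{path} is a sequence $z_k=y-Y_k(h)$ with $y\in\mbr^m$ and $h\in l^2$. It \emph{hits} $B_i$ if $z_{k_i}\in B_i$. The next lemma is proved in Section \ref{s:count}.

\begin{lemma}\label{L:count}
Under the hypotheses of Theorem \ref{T:conv} there is $C=C(Q,\beta)$ such that every packing has a subfamily of volume at least $V/2$ with these properties:
\begin{enumerate}
\item[(i)] every path hits at most $C(1+\norm h^2)^\beta$ of its members;
\item[(ii)] for all $y\in\mbr^m$ and $\rho\ge1$, at most $C\rho^m\log^2(2\rho)$ of its members satisfy $y\in w_i+\rho\,\ce_{k_i}$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem \ref{T:conv}]
\emph{Step 1: a tail estimate.} Given a packing, let $Z$ be the number of members of the subfamily in Lemma \ref{L:count} for which $X_{k_i}\in B_i$. We claim that
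\begin{equation}\label{E:tail}
\gamma(Z\ge n)\le CVe^{-cn^{1/\beta}}\qquad(n\ge1).
\end{equation}
Fix $y$ and a set $\mathcal I$ of $n$ indices from the subfamily. Put $\rho_i(y)=|T_{k_i}^{-1/2}(y-w_i)|$ and $h=\Pi_\ck x$, where $\ck=\{k_i:i\in\mathcal I\}$. Consider the event that $y-Y_{k_i}(x)\in B_i$ for all $i\in\mathcal I$. On this event the path given by $y$ and $h$ hits $n$ members, and $\rho_i\le1+\norm h$ for $i\in\mathcal I$. Hence
$$\norm h^2\ge cn^{1/\beta}-1\qquad\text{and}\qquad\norm h^2\ge\frac1{2n}\sum_{i\in\mathcal I}\rho_i^2-1 .$$
Average these two bounds and apply (\ref{E:proj}). The event has probability at most
$$2^{mn}e^{-cn^{1/\beta}}\prod_{i\in\mathcal I}e^{-\rho_i^2/(16n)}.$$
Let $H(y)=\sum_ie^{-\rho_i(y)^2/(16n)}$, summed over the subfamily. Then $H\le Cn^m$ by (ii), and $\int H\,dy=Cn^{m/2}\sum_i|B_i|\le Cn^mV$. Summing over $\mathcal I$ and using (\ref{E:joint}) with $k=k_*$, we get
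$$\gamma(Z\ge n)\le2^{mn}e^{-cn^{1/\beta}}\int H^n\,dy\le(Cn^m)^ne^{-cn^{1/\beta}}V .$$
Since $\beta<1$, this proves (\ref{E:tail}).

\emph{Step 2: the volume of a packing.} Suppose that $g\ge0$ and that $\E[g;X_{k_i}\in B_i]\ge|B_i|$ for every member of a packing. We claim that
\begin{equation}\label{E:pack}
V\le C\,\E\,\Phi(g).
\end{equation}
Let $c$ be as in (\ref{E:tail}). According as $t\le e^{cZ^{1/\beta}/2}$ or not, $tZ$ is at most $Ze^{cZ^{1/\beta}/2}$ or $C\Phi(t)$. Take $t=sg$ with $s\ge1$, and note that $\Phi(sg)\le s^2\Phi(g)$. By (\ref{E:tail}),
$$sV/2\le\E[sgZ]\le C_1V+Cs^2\,\E\,\Phi(g).$$
The choice $s=2C_1+2$ gives (\ref{E:pack}).

\emph{Step 3: a maximal inequality.} For $g\ge0$ put $Mg(w)=\sup_{k\ge k_*}\E[g\,p_{T_k}(w-X_k)]$. We claim that
\begin{equation}\label{E:max}
|\{Mg>\alpha\}|\le C\,\E\,\Phi(g/\alpha)\qquad(\alpha>0).
\end{equation}
We may assume that the right side is finite. The unit balls centered at the points $v\in m^{-1/2}{\mathbb Z}^m$ cover $\mbr^m$, so
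$$p_{T_k}\le\frac C{|\ce_k|}\sum_ve^{-|v|^2/4}\,1_{T_k^{1/2}v+\ce_k}.$$
Let $O_v$ be the open set of those $w$ for which some $k\ge k_*$ satisfies
$$\E[g;X_k\in w+T_k^{1/2}v+\ce_k]>e^{|v|^2/8}|\ce_k| .$$
Outside $\bigcup_vO_v$ we have $Mg\le C_2$, where $C_2$ depends only on $m$.

A compact subset of $O_v$ is covered by finitely many of the corresponding sets $w+(|v|+2)\ce_k$. Their shapes are nested, so Vitali's selection, largest first, gives disjoint ones whose triples cover the compact set. The ellipsoids $w+T_k^{1/2}v+\ce_k$ inside the selected sets form a packing. Applying (\ref{E:pack}) to $e^{-|v|^2/8}g$ gives
$$|O_v|\le C(|v|+2)^me^{-|v|^2/8}\,\E\,\Phi(g).$$
Sum over $v$ and replace $g$ by $C_2g/\alpha$ to obtain (\ref{E:max}).

\emph{Step 4: approximation.} By truncation and martingale convergence, there are bounded Borel functions $\phi^{(n)}$ of finitely many coordinates such that $g^{(n)}=|f-\phi^{(n)}|$ satisfies $\E\,\Phi(ng^{(n)})\le2^{-n}$. By (\ref{E:max}) and the Borel--Cantelli lemma, $Mg^{(n)}\to0$ almost everywhere. Also $Gg^{(n)}\to0$ almost everywhere, because $\sum_n\E g^{(n)}<\infty$. At a point $w$ where both limits hold, Theorem \ref{T:PS} and (\ref{E:upper}) give, for any admissible sequence,
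$$\limsup_{k\to\infty}|R_{k,N_k}f(w)-Gf(w)|\le C(\delta,w)\,Mg^{(n)}(w)+Gg^{(n)}(w).$$
Let $n\to\infty$.
\end{proof}

\section{The Counting Lemma}\label{s:count}

We now prove Lemma \ref{L:count}. We construct a set $\Omega\subset\mbr^m$, depending on the packing and on a parameter $A$, such that $|\Omega|\le CV/A$ with $C$ independent of $A$. We then fix $A$ so that $|\Omega|\le V/2$, and \emph{retain} the $B_i$ that are not contained in $\Omega$. Since the $B_i$ are disjoint, the retained ones have volume at least $V/2$. A \emph{hit} will mean a retained ellipsoid that the path hits.

\subsection{Bounded Overlap and Case (c)}

For $i$ in some set of indices, let $K_i\supset\ce_{k_i}$ be symmetric convex bodies that are totally ordered by inclusion. To \emph{thin the $K_i$ at level $t$} is to include in $\Omega$ the set
$$\Bigl\{\sum_i1_{w_i+3K_i}>t\Bigr\},\qquad\text{of measure at most }\ 3^mt^{-1}\sum_i|K_i| .$$
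After this, no point lies in $w_i+K_i$ for more than $t$ retained indices $i$. Indeed, among these indices take $i_0$ with the smallest body. Then $B_{i_0}\subset w_i+3K_i$ for each of them, while $B_{i_0}\not\subset\Omega$.

For each integer $\nu\ge1$, thin the bodies $2^\nu\ce_{k_i}$ at level $A\nu^22^{m\nu}$. This contributes at most $CV/A$ to $|\Omega|$ and proves (ii) in all three cases. It remains to prove (i).

In case (c), let $T_{k+r}\le T_k/4$ and put $\zeta_k=\sum_{s\ge0}2^{-s}\norm h_{(k+sr,k+sr+r]}$. Then $y-z_k\in\zeta_k\ce_k$ and $\sum_k\zeta_k^2\le4r\norm h^2$. There is at most one hit at each time. For $\rho\ge1$, at most $4r\norm h^2/\rho^2$ hits therefore have $\zeta_{k_i}>\rho$. By (ii) there are at most $C\rho^m\log^2(2\rho)$ others. Taking $\rho^{m+2}=1+\norm h^2$ proves (i).

\subsection{Case (b)}

Here no logarithmic loss is allowed. We avoid it by arranging that each ellipsoid matters at only a few speeds of the path.

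Let $s_0=0$, and let $s_{n+1}$ be the first $l$ with $T_l\le T_{s_n}/4$. The $n$-th \emph{block} is the set of times $[s_n,s_{n+1})$. In it we measure lengths by $|v|_n=|T_{s_n}^{-1/2}v|$. Since $Q$ is balanced, $\sqrt\epsilon\,\ce_{s_n}\subset\ce_k\subset\ce_{s_n}$ for $k$ in the block. By disjointness, a curve of length $\ell$ meets at most $C(1+\ell)$ of the $B_i$ whose times lie in the block. For $k$ in the block define the \emph{clock}
$$t_k=\sum_{s_n<j\le k}|q_j|_n^2\in[0,m].$$
By the Cauchy--Schwarz inequality, for $k\le l$ in the block,
\begin{equation}\label{E:length}
\text{the polygon }z_k,\ldots,z_l\text{ has length at most }(t_l-t_k)^{1/2}\norm h_{(k,l]}.
\end{equation}

\emph{The exceptional set.} Give each index $i$ with $k_i$ in the $n$-th block the \emph{mark} $(t_{k_i},T_{s_n}^{-1/2}w_i)$. For powers of two $u$ and $\kappa$, a \emph{$(u,\kappa)$-box} is the product of a half-open dyadic interval of length $u$ and a half-open dyadic cube of side $\kappa$. In each block, the \emph{leader} of a box is the smallest index, retained or not, whose mark lies in it.

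For powers of two $\theta\ge\kappa\ge1$, call the $(1/\theta,\kappa)$-boxes \emph{fine} and the $(\kappa^2/\theta,\kappa)$-boxes \emph{coarse}. Let $\cg_{\theta,\kappa}$ be the set of indices, from all blocks, that lead their fine box but not their coarse box. An index that leads its $(u,\kappa)$-box also leads its $(u',\kappa)$-box for every $u'<u$. Hence, for fixed $\kappa$, each index belongs to $\cg_{\theta,\kappa}$ for at most $2\log_2\kappa$ values of $\theta$.

Write $n(i)$ for the block of $k_i$, and let $C_0=5+\sqrt m$. Let $\Omega_{\theta,\kappa}$ be the set of points that lie in more than $A\theta^m\kappa^{-1/2}$ of the sets
\begin{equation}\label{E:big}
w_i+C_0(\theta/\kappa)\,\ce_{s_{n(i)}},\qquad i\in\cg_{\theta,\kappa}.
\end{equation}
We include all $\Omega_{\theta,\kappa}$ in $\Omega$. This is allowed because
$$\sum_{\theta,\kappa}|\Omega_{\theta,\kappa}|\le\frac CA\sum_\kappa\kappa^{1/2-m}\sum_\theta\sum_{i\in\cg_{\theta,\kappa}}|B_i|\le\frac{CV}A\sum_\kappa\kappa^{-1/2}\log_2\kappa\le\frac{CV}A .$$

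\emph{The count.} Given a path, let $\theta$ be the least power of two with $\theta^{m+1}\ge1+\norm h^2$. We must show that there are at most $C\theta^m$ hits. Put $\zeta_n=\sum_{r\ge n}2^{n-r}\norm h_{(s_r,s_{r+1}]}$. Then $|y-z_k|_n\le\zeta_n$ for $k$ in the $n$-th block, and
\begin{equation}\label{E:zeta}
\sum_n\zeta_n^2/\theta\le4\norm h^2/\theta\le4\theta^m .
\end{equation}
By (ii), the blocks with $\zeta_n\le\sqrt\theta$ contain at most $C\theta^{m/2}\log^2(2\theta)\le C\theta^m$ hits altogether. By (\ref{E:length}), a block with $\zeta_n>\theta$ contains at most $C(1+\zeta_n)\le C\zeta_n^2/\theta$ hits.

For each remaining block take the power of two $\rho$ with $\rho/2<\zeta_n\le\rho$, and call $\kappa=\theta/\rho$ the \emph{class} of the block. Thus $1\le\kappa\le\rho$. By (\ref{E:length}), a dyadic clock interval of length $1/\theta$ contains at most $C(1+\eta/\theta)$ hits, where $\eta$ is the sum of the $h_j^2$ over the steps inside it. So the number of hits in the block is at most
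$$C\,\#\{\text{fine boxes containing the mark of a hit}\}+C\zeta_n^2/\theta .$$
The leader of such a fine box either leads its coarse box or belongs to $\cg_{\theta,\kappa}$.

To count the leaders of the first kind, note that at most $1+m\theta/\kappa^2$ coarse clock intervals meet $[0,m]$. The unit neighborhood of a curve of length $\ell$ meets at most $C(1+\ell/\kappa)$ dyadic cubes of side $\kappa$, and the polygon of the whole block has length at most $\sqrt m\,\rho$. The number of coarse boxes containing the mark of a hit is therefore at most
$$C(1+\theta/\kappa^2+\rho/\kappa)\le C\rho^2/\theta\le C\zeta_n^2/\theta .$$

We count the leaders of the second kind in all blocks of class $\kappa$ together. If these blocks contain a hit, let $B_{i_0}$ be one with the latest time. Let $i$ be a leader of the second kind, in block $n\le n(i_0)$. Its box contains the mark of a hit, so $|w_i-y|_n\le\sqrt m\,\kappa+1+\rho$. Also $B_{i_0}\subset y+(2+\rho)\ce_{s_n}$. Hence $B_{i_0}$ is contained in the set (\ref{E:big}) for every such $i$. Since $B_{i_0}\not\subset\Omega_{\theta,\kappa}$, there are at most $A\theta^m\kappa^{-1/2}$ such leaders.

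Summing over the powers of two $\kappa$ and using (\ref{E:zeta}) gives at most $C\theta^m$ hits.

\subsection{Case (a)}

Now the ellipsoids may shrink at unrelated rates in different directions, and their axes may rotate. An inequality between matrices \emph{on a subspace} will refer to their quadratic forms on that subspace.

Fix an integer $\nu\ge2$. Put $\lambda=2^\nu$ and $\lambda_a=\lambda^{2^{a-1}}$ for $1\le a\le m+1$, so that
$$\lambda_1\cdots\lambda_d=\lambda_{d+1}/\lambda\qquad(0\le d\le m).$$
We add to $\Omega$ a set of measure at most $CV/(A\nu^2)$, after which every path with $\norm h\le\lambda_m$ has at most $C\nu^3\lambda_m^2/\lambda$ hits. Since $\lambda_m^2/\lambda=(\lambda_m^2)^{1-2^{-m}}$, doing this for all $\nu$ proves (i).

Let $\tau_0(k)=k$. For $1\le a\le m$, let $\tau_a(k)$ be the first $l>k$ such that $T_l\le\lambda_m^{-2}T_k$ on some subspace of dimension $a$. It is nondecreasing in both $a$ and $k$.

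\emph{Blocks.} For $0\le d<m$, divide the times into \emph{$d$-blocks} $P=[s_n,s_{n+1})$. Here $s_0=0$, and $s_{n+1}$ is the first $l>s_n$ such that $T_l\le T_{s_n}/4$ on some subspace of dimension $d+1$. By simultaneous diagonalization of $T_{s_{n+1}-1}$ and $T_{s_n}$, there is a subspace $F_P$ of dimension $m-d$ on which $T_l\ge T_{s_n}/4$ for all $l\in P$. Define the seminorm
$$|v|_P=\sup\{\la\xi,v\ra:\xi\in F_P,\ \la T_{s_n}\xi,\xi\ra\le1\}.$$
Expanding in a $T_{s_n}$-orthonormal basis of $F_P$ gives
\begin{equation}\label{E:trace}
\sum_{j>s_n}|q_j|_P^2=m-d .
\end{equation}
For $d=m$ we use a single block containing all times, with $F_P=\{0\}$ and $|v|_P=0$.

Let $d<m$ and $r=m2^{m-1}\nu$. We claim that
\begin{equation}\label{E:reach}
\tau_{d+1}(s_n)\le s_{n+r}.
\end{equation}
Each matrix $T_{s_{n+1}}^{1/2}T_{s_n}^{-1/2}$ is a contraction with $d+1$ singular values at most $1/2$. So its $(m-d)$-th exterior power has norm at most $1/2$. The same exterior power of $T_{s_{n+r}}^{1/2}T_{s_n}^{-1/2}$ then has norm at most $2^{-r}$. This matrix therefore has $d+1$ singular values at most $2^{-r/m}=1/\lambda_m$, which proves (\ref{E:reach}).

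\emph{The exceptional set.} Let $0\le d\le m$ and let $P$ be a $d$-block. Put $\ce^P_l=\ce_l$ for $l\in P$, and $\ce_l^P=\{0\}$ otherwise. For $k\in P$ define
$$K^P_k=\ce_k+\Bigl[\Bigl(\sum_{a=1}^d\lambda_a\ce^P_{\tau_{a-1}(k)}+\lambda_m\ce^P_{\tau_d(k)}\Bigr)\cap\{v:|v|_P\le1\}\Bigr].$$
These symmetric convex bodies decrease as $k$ increases in $P$. We claim that
\begin{equation}\label{E:vol}
|K^P_k|\le C\lambda_1\cdots\lambda_d\,|\ce_k| .
\end{equation}
Choose coordinates in which $T_k=I$, and let $\psi$ be the support function of $K_k^P$. On $F_P$ we have $\psi(\eta)\le3|\eta|$. For $1\le a\le d$ we show that $\psi(\xi)\le C\lambda_a|\xi|$ on a subspace of dimension $m-d+a$.

If $\tau_a(k)\notin P$, all terms after the $a$-th vanish, and the bound holds on $\mbr^m$. Otherwise let $T=T_{\tau_a(k)}\le I$, and take a subspace $W$ of dimension $a$ on which $|T^{1/2}\xi|\le|\xi|/\lambda_m\le|\xi|/4$. For $\xi\in W$, each term after the $a$-th contributes at most $|\xi|$, so $\psi(\xi)\le C\lambda_a|\xi|$. For $\xi\in W$ and $\eta\in F_P$,
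$$|\eta|/2\le|T^{1/2}\eta|\le|\xi+\eta|+|\xi|/4 .$$
Hence $|\eta|\le5|\xi+\eta|$ and $|\xi|\le6|\xi+\eta|$. The sum $W+F_P$ is therefore direct, and the bound on $\psi$ holds on it.

By the min--max principle, the semiaxes of the John ellipsoid of $K_k^P$, in increasing order, are at most $C$ times $1,\ldots,1,\lambda_1,\ldots,\lambda_d$. This proves (\ref{E:vol}).

For each $d$ and each $d$-block $P$, thin the bodies $K^P_{k_i}$, $k_i\in P$, at level $A\nu^2\lambda_{d+1}/\lambda$. By (\ref{E:vol}) this adds at most $CV/(A\nu^2)$ to $|\Omega|$.

\emph{The count.} Take a path with $\norm h\le\lambda_m$. The \emph{type} of a time $k$ is the largest $d\in\{0,\ldots,m\}$ such that $\norm h_{(k,\tau_a(k)]}\le\lambda_a$ for all $1\le a\le d$. Fix $d$. Divide each $d$-block $P$ into \emph{runs}, according to the integer part of the $|\cdot|_P$-length traveled by the path since the start of $P$.

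Suppose that $k\le l$ lie in one run and that $k$ has type $d$. Then $|z_l-z_k|_P\le1$. Splitting $z_l-z_k$ at those of the times $\tau_1(k),\ldots,\tau_d(k)$ that precede $l$ shows that it belongs to the bracketed set in the definition of $K^P_k$. Take for $l$ the latest time of a hit in the run. Then $z_l\in w_i+K^P_{k_i}$ for every hit of type $d$ in the run. So each run contains at most $A\nu^2\lambda_{d+1}/\lambda$ hits of type $d$.

For $d=m$ there is only one run, and $\lambda_{m+1}=\lambda_m^2$, so the required bound holds. Let $d<m$, and let $b$ be the number of $d$-blocks that contain a time of type $d$. If $[s_n,s_{n+1})$ is such a block, then $\norm h_{(s_n,s_{n+1+r}]}>\lambda_{d+1}$ by (\ref{E:reach}). Hence $b\le(r+1)\lambda_m^2/\lambda_{d+1}^2$. By (\ref{E:trace}), the block has at most $1+\sqrt m\,\norm h_{(s_n,s_{n+1}]}$ runs. The total number of runs in these blocks is thus at most
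$$b+\sqrt{mb}\,\lambda_m\le C\nu\lambda_m^2/\lambda_{d+1}.$$
So there are at most $C\nu^3\lambda_m^2/\lambda$ hits of type $d$. Summing over $d$ completes the proof of Lemma \ref{L:count}. \qed

\section{Examples of Divergence}

We now prove Theorem \ref{T:div}. The idea is to take paths whose endpoints are spread uniformly, and to crowd them together at earlier times at a small cost in energy.

\subsection{From Paths to Functions}

\begin{lemma}\label{L:div}
Let $0<\beta<1$. Suppose that for every ball $D\subset\mbr^m$ and every $\eta>0$ there is $C_0\ge1$ with the following property. For arbitrarily large $L$ there are a nonempty set $\ck$ of at most $C_0L$ times and Borel maps $z_k:\mbr^m\to\mbr^m$, $k\in\ck$, such that:
\begin{enumerate}
\item[(1)] $k\ge L^2$ and $T_k\le I/L$ for all $k\in\ck$;
\item[(2)] for each $y$ there is $h\in l^2$ with $\norm h^2\le C_0L$ and $z_k(y)=y-Y_k(h)$ for all $k\in\ck$;
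\item[(3)] for each $w\in D$ outside a set of measure at most $\eta$, there is $k\in\ck$ with
$$|\{y:z_k(y)\in w+C_0\ce_k\}|\ge L^\beta|\ce_k|/C_0 .$$
\end{enumerate}
Then the conclusion of Theorem \ref{T:div} holds for this $\beta$.
\end{lemma}

\begin{proof}
Fix $D$, $\eta$ and $\delta<1$. Constants may depend on these, but not on $L$, which we take large. Let $k_0=\min\ck$ and
$$F_y=\{x:\ y-Y_k(x)\in z_k(y)+\ce_k\text{ for all }k\in\ck,\ \ \norm{\Pi_\ck x}^2\le C_1L\}.$$
Without the last condition this is the set $F+h$, where $h$ is as in (2) and $F=\{x:Y_k(x)\in\ce_k\text{ for all }k\in\ck\}$.

\v Sid\'ak's inequality \cite{Sid} states that the centered Gaussian measure of a finite intersection of symmetric slabs is at least the product of their measures. Applied to the components of the vectors $T_k^{-1/2}Y_k$, it gives $\gamma(F)\ge e^{-CL}$. Since $F$ is symmetric, the Cameron--Martin formula gives $\gamma(F+h)\ge e^{-\norm h^2/2}\gamma(F)$. By (\ref{E:proj}) we can therefore choose $C_1$ so that $\gamma(F_y)\ge e^{-CL}$ for all $y$.

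Let $D'$ be the closed $2C_0$-neighborhood of $D$. By (1) and (2) it contains the sets in (3). Define
$$g(x)=1_{D'}(X)\,1_{F_X}(x)/\gamma(F_X),\qquad X=X(x).$$
The set $F_y$ depends only on the coordinates after $k_0$, and $|Y_{k_0}|\le\sqrt{C_1}$ on it. So the density (\ref{E:joint}), with $k=k_0$, lies between $c$ and $1$ when $y\in D'$ and $x\in F_y$. For $w$ and $k$ as in (3), it follows that
\begin{equation}\label{E:g}
g\le e^{CL},\qquad\E g\le C,\qquad\E[g;X_k\in w+(C_0+1)\ce_k]\ge cL^\beta|\ce_k| .
\end{equation}

To pass to the sphere we must control $|x_{(k)}|$. Let $\Pi'=\Pi_{\ck\cup\{0\}}$. Both $g$ and $X_k$ are functions of $\Pi'x$, and where $g>0$,
$$\norm{\Pi'x}^2=\norm{\Pi_\ck x}^2+\la(I-T_{k_0})^{-1}X_{k_0},X_{k_0}\ra\le CL\le C\sqrt k .$$
The range of $\Pi'$ is spanned by the restrictions of the rows of $Q$ to the intervals into which $\ck$ cuts the positive integers. So $\Pi'$ commutes with $x\mapsto x_{(k)}$. Therefore $|x_{(k)}|^2-|(\Pi'x)_{(k)}|^2$ is independent of $\Pi'x$, and is chi-square with between $k-CL$ and $k$ degrees of freedom. By Chebyshev's inequality, on $\{g>0\}$ we have $\bigl||x_{(k)}|^2-k\bigr|\le C\sqrt k$ with probability at least $1/2$, given $\Pi'x$. Now (\ref{E:lower}) and (\ref{E:g}) yield
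\begin{equation}\label{E:large}
R_{k,N}g(w)\ge c_1L^\beta\qquad\text{for all $N$ satisfying (\ref{E:adm}).}
\end{equation}

For each integer $r\ge2$, apply this with $D=\{|w|\le r\}$, $\eta=2^{-r}$ and $\delta=1-1/r$. Put $g^{(r)}=rg/(c_1L^\beta)$ and $\Psi^*(t)=t+\Psi(t)1_{t>1}$. For each $\varepsilon>0$ there is $C_\varepsilon$ with $\Psi^*(t)\le\varepsilon\Phi(t)+C_\varepsilon t$. By (\ref{E:g}),
$$\E\,\Psi^*(g^{(r)})\le C(r)\bigl(\varepsilon+C_\varepsilon L^{-\beta}\bigr).$$
Choose $\varepsilon$, and then $L\ge r$, so that this is at most $2^{-r}$. Let $f=\sup_rg^{(r)}$. Since $\sum_r\E g^{(r)}<\infty$, the supremum is attained almost everywhere, and so $\E\,\Psi^*(f)\le\sum_r2^{-r}$. By the Borel--Cantelli lemma, almost every $w$ satisfies (3) for all large $r$. For such $w$ and any admissible sequence, (\ref{E:large}) gives, for every large $r$, a time $k\ge r$ with $R_{k,N_k}f(w)\ge r$.
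\end{proof}

\subsection{Cases (b) and (c)}

Let $b\ge6$ be an integer. We describe a \emph{sweep} starting at a late time $s$, in coordinates in which $T_s=I$. Let $[y]$ be the point of $b\,{\mathbb Z}^m$ with $y-[y]\in[0,b)^m$, and let $e_1$ be the first basis vector. For $k\ge s$ put
$$z_k(y)=[y]+b(I-T_k)e_1 .$$
The increments of this sequence are produced by $h_j=b\la q_j,e_1\ra$, and $\sum_{j>s}h_j^2=b^2$.

In case (c) the sweep consists of the single time $s$, and we put $p=1$. In case (b) put $p=\lfloor b/6\rfloor$. The first coordinate of $b(I-T_k)e_1$ increases from $0$ toward $b$. Its steps are at most $b\la T_j^{-1}q_j,q_j\ra$, which is at most $1$ when $s$ is large, by slow decay. The sweep consists of $p$ times, the first being $s$, at which this coordinate lies in the intervals $[3r,3r+1]$, $0\le r<p$. At these times $\la T_ke_1,e_1\ra\ge1/2$, so $T_k\ge\epsilon I$ because $Q$ is balanced.

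In both cases $z_k(y)-y\in Cb\,\ce_k$ at the times of the sweep. Let $W$ be the union of the open unit balls centered at the points $z_k(y)$, for $k$ in the sweep and $y\in\mbr^m$. Distinct balls are disjoint, so $W$ is periodic with density $c_2pb^{-m}$, where $c_2$ is the volume of the unit ball. Each $z_k$ is constant on cells of volume $b^m$. Hence for every $w\in W$ some time $k$ of the sweep satisfies
\begin{equation}\label{E:sweep}
|\{y:z_k(y)\in w+C\ce_k\}|\ge cb^m|\ce_k| .
\end{equation}

In the original coordinates, the diameter of the period cell tends to $0$ as $s\to\infty$. So for any fixed bounded measurable set $B$ we have $|W\cap B|\to c_2pb^{-m}|B|$, as one sees by approximating $1_B$ by continuous functions.

Put $L=b^{m+1}$ in case (b) and $L=b^{m+2}$ in case (c), so that $L^\beta=b^m$. Choose $n=\lceil Ab^m/p\rceil$ sweeps in succession, and let $\ck$ be the set of their times. Start each sweep so late that (1) holds, that its set $W$ covers at least the fraction $c_2pb^{-m}/2$ of the part of $D$ not yet covered, and that $T_s\le T_k/2$ for all times $k$ of earlier sweeps. The part of $D$ left uncovered has measure at most $e^{-c_2A/2}|D|$. This is at most $\eta$ for a suitable $A$ independent of $b$, so (\ref{E:sweep}) gives (3). Also $\#\ck=np\le CL$.

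By (\ref{E:cost}), passing from the end of one sweep to the start of the next costs at most $Cb^2$ in $\norm h^2$. The same is true of passing from the end of the last sweep to $z_\infty=y$. So (2) holds with $\norm h^2\le Cnb^2\le CL$, and Lemma \ref{L:div} applies.

\subsection{Case (a)}\label{ss:odo}

Here the $m$ coordinates sweep at different rates, like the wheels of an odometer. We build $Q$ in stages $\lambda=2,3,\ldots$. At stage $\lambda$ put
$$b_a=\lambda^{2^{a-1}}\quad(1\le a\le m),\qquad L=\lambda^{2^m},\qquad n=b_1\cdots b_m=L^{1-2^{-m}} .$$
For an integer $0\le t<n$, write $\lfloor t/(b_1\cdots b_{a-1})\rfloor=j_ab_a+i_a$ with $0\le i_a<b_a$. The $i_a$ are the mixed-radix digits of $t$, and $j_a$ is determined by $i_{a+1},\ldots,i_m$. Put
$$r_a=2^{-j_a}r,\qquad v_a(t)=r_a^2(2-i_a/b_a),\qquad\Lambda(t)={\rm diag}(v_1(t),\ldots,v_m(t)).$$
Here $r>0$ is so small that $2r^2I$ is at most $I/L$, and at most every matrix of the earlier stages. When $t$ increases by one, there are three possibilities for each $a$:
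\begin{itemize}
\item $i_a$, $j_a$ and $v_a$ are unchanged;
\item $i_a$ increases by one, and $v_a$ decreases by $r_a^2/b_a$;
\item $i_a$ returns to $0$, $j_a$ increases by one, and $v_a$ decreases by at least $r_a^2/2$, where $r_a$ is the value before the step.
\end{itemize}
Thus the matrices $\Lambda(t)$ of all stages, listed in order after $I$, decrease to $0$. Realize each decrement by $m$ columns $q_j$ along the coordinate axes, and insert zero columns so that all times of stage $\lambda$ are at least $L^2$. This defines a map $Q$ that satisfies $QQ^*=I$ and (\ref{E:nondeg}). At stage $\lambda$ there are times $k(0)<\cdots<k(n-1)$ with $T_{k(t)}=\Lambda(t)$. Let $\ck$ be the set of these times, so that (1) holds. Define $z_{k(t)}(y)$ to have $a$-th coordinate
$$r_a\bigl(b_a\lfloor y_a/(r_ab_a)\rfloor+i_a\bigr),$$
which is within $r_ab_a$ of $y_a$.

We check (2) with (\ref{E:cost}), one coordinate at a time. The three kinds of step cost $0$, $b_a$, and at most $8b_a^2$, respectively. The final return to $y_a$ costs at most $b_a^2$. Since $j_a$ takes $b_{a+1}\cdots b_m$ values, coordinate $a$ costs at most
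$$9\,b_a^2\,b_{a+1}\cdots b_m=9L .$$

To check (3), take any $w$. Choose the digits in the order $i_m,i_{m-1},\ldots,i_1$ by the rule $i_a\equiv\lfloor w_a/r_a\rfloor\pmod{b_a}$. This is possible because $r_a$ depends only on the digits already chosen. Let $k=k(t)$ for the resulting $t$. Consider the cell containing $w$ of the grid with sides $r_1b_1,\ldots,r_mb_m$. For every $y$ in this cell, the $a$-th coordinate of $z_k(y)$ is $r_a\lfloor w_a/r_a\rfloor$, and so $z_k(y)\in w+\sqrt m\,\ce_k$. The cell has volume
$$n\,r_1\cdots r_m\ge cL^{1-2^{-m}}|\ce_k| .$$
Lemma \ref{L:div} applies with $\beta=1-2^{-m}$, and Theorem \ref{T:div} is proved. \qed

\end{document}
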